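# Orthogonal Initialization Replaces Batch Normalization in Deep Narrow Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daneshmand, Joudaki and Bach proposed that deep plain networks train slowly because their representations are aligned, and that an initialization which keeps them orthogonal can take the place of batch normalization. We prove a form of both claims for networks with concatenated ReLU activations, without normalization or skip connections. 1) From an orthogonal initialization, stochastic gradient descent (SGD) fits arbitrary scalar labels on any finite set of distinct inputs, at every sufficiently large depth, in a number of steps that does not depend on the depth. The width depends on neither the depth nor the sample size. The initial loss need not be small, and the representations may change by arbitrarily large factors. For general smooth losses, alignment of the final representations is the only obstruction to training. 2) From any other rotation-invariant i.i.d. initialization, rescaled so that activations neither vanish nor explode, stable gradient descent with the same step size needs a number of steps quadratic in the depth to separate three samples. Our constants depend on the data and are not polynomial in its size.

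## 1. Introduction

Batch normalization (BN) (Ioffe and Szegedy, 2015) makes deep networks easier to train. One explanation is geometric. In a random network without normalization, the representations of different samples become parallel as the depth grows (Saxe et al., 2014; Daneshmand et al., 2020). Daneshmand, Joudaki and Bach (2021) showed that, in linear networks and under a linear independence assumption, BN drives them toward orthogonality instead.

Their experiments suggested a stronger thesis. SGD is slow on a deep plain ReLU network because it must first undo the alignment, so an initialization with orthogonal representations should remove the slowdown without BN. They left this without proof. Follow-up theory concerns concentration and gradient norms at initialization (Joudaki et al., 2023; Meterez et al., 2024). A substitute for BN would be useful, since BN itself makes gradients and Lipschitz constants explode with depth (Yang et al., 2019; Soleymani et al., 2026).

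We analyze the whole course of training, at fixed width and arbitrarily large depth. For a nonlinear plain network whose layers start as random rotations, and for regression with arbitrary scalar labels, we prove

$$
\text{loss after } t \text{ steps of SGD}\;\le\;4\,(\text{initial loss})\,e^{-ct},\qquad c \text{ independent of the depth}.
$$

If the rotations are replaced by Gaussian matrices, while the norm of every hidden representation is kept the same, then

$$
\text{steps needed to separate three samples}\;=\;\Omega\!\left(\text{depth}^2\right)
$$

for gradient descent with the same step size, as long as it satisfies the usual descent condition.

Convergence at a width independent of the depth was known for linear networks with orthogonal weights (Hu et al., 2020). For ReLU networks, the standard theory needs a width polynomial in the depth and the sample size (Allen-Zhu et al., 2019). Lee et al. (2022) treat narrow ReLU networks through a specially scaled initialization that freezes the tangent kernel. Both ReLU results belong to the lazy regime (Chizat et al., 2019). For very deep residual networks, the guarantees of Barboni et al. (2022) and Marion et al. (2024) need a small initial loss or a rescaling that has the same effect. That of Lu et al. (2020) assumes that training converges. We need none of these conditions.

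Our contributions are the following.

1. We prove that SGD fits any scalar labels at a depth-independent linear rate. To our knowledge, this is the first global convergence theorem for nonlinear plain networks of fixed width that is not confined to the lazy regime. For gradient flow, it extends to ordinary ReLU networks with untied weights.
2. For general smooth losses, we prove that SGD reaches a nearly stationary output unless two final representations become nearly aligned. An arbitrarily weak penalty on alignment excludes the second outcome.
3. We prove that orthogonality is necessary among rotation-invariant i.i.d. initializations.

## 2. Preliminaries

### 2.1 Notations

The input $X\in\mathbb R^{d\times n}$ has columns $x_1,\dots,x_n$, where $d,n\ge2$ and $n$ may be far larger than $d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

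The activation is the concatenated ReLU of Shang et al. (2016),
$$\phi(z)=\big(\max(z,0),\,\max(-z,0)\big)\in\mathbb R^{2d}.$$
The network is

$$
H_0=X,\qquad H_{\ell+1}=W_\ell\,\phi(H_\ell),\qquad W_\ell\in\mathbb R^{d\times 2d},\quad 0\le \ell<L. \tag{1}
$$

This is a ReLU network of width $2d$ whose neurons come in pairs with opposite incoming weights. Its output is $Z=H_L$, with columns $z_a$.

Let $J=[I_d,\,-I_d]$, so that $J\phi(z)=z$. Let $Q_1,\dots,Q_{L-1}$ be independent Haar orthogonal matrices, and set $Q_0=Q_L=I_d$. The *orthogonal initialization* is

$$
W_\ell^0=Q_{\ell+1}Q_\ell^\top J. \tag{2}
$$

This is the "looks linear" initialization of Balduzzi et al. (2017); see also Burkholz and Dubatovka (2019). It gives $H_\ell=Q_\ell X$. If $X$ is whitened, the orthogonality gap of Daneshmand et al. (2021) is therefore minimal at every layer. Their SVD rule also returns a multiple of an orthogonal matrix when applied to a whitened $H_\ell$. Equation (2) differs from that rule in acting on $H_\ell$ rather than on the rectified activations, and in choosing the rotation at random.

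The loss is a function $F(Z)$ of the output, and $\nabla_aF$ is its gradient in $z_a$. A step of SGD draws a uniform subset $B$ of the samples, of any fixed size. It backpropagates $\frac n{|B|}\nabla_aF$ for $a\in B$ and updates every layer with step size $\eta/L$. We use the right derivative of $\phi$ at zero. When $F$ is a sum over samples, this is ordinary mini-batch SGD. The choice $|B|=n$ gives gradient descent. The output after $t$ steps is $Z_t$.

### 2.2 The alignment of hidden representations

A batch is *aligned* if two of its columns are linearly dependent. We measure its separation by

$$
\delta(Z)=\min\Big\{\min_a|z_a|,\ \min_{a\ne b}\sin\angle(z_a,z_b)\Big\},
$$

with $\delta(Z)=0$ if a column vanishes. This function is continuous and is zero exactly on aligned batches.

**Assumption $\mathcal A$.** *The input $X$ is not aligned. The loss $F$ is nonnegative and $C^2$ on an open set $\mathcal U\ni X$, and $F_0:=F(X)>0$. The set $\mathcal S=\{Z\in\mathcal U:F(Z)\le4F_0\}$ is closed in $\mathbb R^{d\times n}$.*

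The assumption concerns only the data and the loss. Distinct inputs cease to be aligned once a nonzero constant coordinate is appended. The last condition is automatic when $\mathcal U$ is the whole space.

## 3. Training from orthogonal representations

### 3.1 A warm-up observation

We first describe the mechanism informally. Measure the distance travelled by the weights through
$$R^2=L\sum_\ell\|W_\ell-W_\ell^0\|_F^2 .$$
When $R$ is large, the network may distort its input by a factor exponential in $R$. A direct perturbation argument then bounds the gradient below by $e^{-CR}\sqrt F$. Since $e^{-CR}$ is integrable, this proves convergence only from a small initial loss.

However, any $sL$ consecutive layers have changed by at most $R\sqrt s$ in total. A stretch of about $L/R^2$ layers is therefore still nearly a rotation, however far training has gone. These layers see nearly the same batch in many random bases, so together they act as one wide layer. If that batch is not aligned and the backpropagated signal has not vanished, they contribute a gradient of order $\sqrt F/R$. Since $\int^\infty dR/R=\infty$, the loss runs out before the weights can escape to infinity.

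There are two natural places to look for such a stretch. Next to the output, the backpropagated signal is intact, but the batch may be aligned. Next to the input, the batch is never aligned, but the signal may have vanished. Homogeneity of $\phi$ protects one component of that signal, and one component is enough for scalar labels.

### 3.2 Theoretical analysis

Call an output $Z\in\mathcal U$ *$\alpha$-regular* if at least one of the following holds: 

$$
\text{(a)}\quad\sum_a\langle\nabla_aF(Z),z_a\rangle^2\ge\alpha F(Z);
\qquad
\text{(b)}\quad\delta(Z)\ge\alpha\ \text{ and }\ \|\nabla F(Z)\|_F^2\ge\alpha F(Z).
$$

Condition (a) says that rescaling individual outputs lowers the loss. It places no restriction on alignment.

**Theorem 1.** *Let Assumption $\mathcal A$ hold, let $\alpha>0$, and let $\tau\le\infty$ be the first step at which $Z_t$ is not $\alpha$-regular. There are positive constants $c,C,\eta_0,L_0$, depending only on $F$, $X$ and $\alpha$, with the following property. For all $L\ge L_0$ and $0<\eta\le\eta_0$, with probability at least $1-e^{-cL}-2e^{-c/\eta}$, SGD started from (2) satisfies*

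$$
F(Z_t)\le4F_0\,e^{-c\eta t},\qquad
\|\nabla F(Z_t)\|_F^2\le CF(Z_t),\qquad
\sum_\ell\|W_\ell^t-W_\ell^0\|_F^2\le\frac CL
$$

*for all $t\le\tau$. For gradient descent, the term $2e^{-c/\eta}$ can be dropped.*

The proof shows that $\sqrt F+\text{const}\cdot\log(1+R^2)$ is a Lyapunov function for SGD. Oymak and Soltanolkotabi (2019) used a local potential that is linear in the distance travelled. The use of a non-integrable bound of order $1/R$ comes from continuation methods in control theory (Sussmann, 1993). Gassiat and Suciu (2024) applied it to gradient flows on control space, under nondegeneracy conditions on the vector fields. That depth can act as width appears in Lee et al. (2022) and Chizat (2025).

Here nondegeneracy fails on aligned batches. The main new step is the argument at the input end, which works even if later layers have aligned the batch. We also handle finite depth, a nonsmooth activation and stochastic steps.

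## 4. Global convergence

In this section, *with high probability* has the meaning of Theorem 1: for all $L\ge L_0$ and $\eta\le\eta_0$, with the probability stated there. No constant depends on $L$ or $\eta$.

### 4.1 Scalar outputs

Let $\xi_1,\dots,\xi_n\in\mathbb R^{d-1}$ be distinct, and put $x_a=(\xi_a,b)$ with $b>0$. Let $o_a$ be the last coordinate of $z_a$.

**Corollary 2.** *Let $y\in\mathbb R^n$ be arbitrary. For each of the losses*

$$
\text{(i)}\ \ F=\tfrac12\sum_a\big(\log(o_a/b)-y_a\big)^2,\ \ b>0,
\qquad
\text{(ii)}\ \ F=\tfrac12\sum_a(o_a-b-y_a)^2,\ \ b\ge4|y|,
$$

*with high probability $F(Z_t)\le4F_0e^{-c\eta t}$ for all $t\ge0$.*

*(iii) Let $y\in\{\pm1\}^n$, $0<\varepsilon<1$ and $b\ge1+3n+\log(n/\varepsilon)$. With high probability, SGD brings the logistic loss $\sum_a\log(1+e^{-y_a(o_a-b)})$ down to $\varepsilon$ within $O(1/\eta)$ steps.*

In (i), training multiplies the last coordinate of sample $a$ by the arbitrary factor $e^{y_a}$. The representations therefore cannot stay near their initial values. In (ii), the offset depends only on the labels, however close the inputs are to each other.

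A generic projection onto a line keeps the inputs distinct. Hence $d=2$, or four ReLU units per layer, suffices for every such dataset.

### 4.2 Vector outputs

**Corollary 3.** *Let Assumption $\mathcal A$ hold and let $\varepsilon>0$. With high probability, within $O(1/\eta)$ steps SGD reaches an output $Z\in\mathcal S$ with*

$$
\|\nabla F(Z)\|_F\le\varepsilon\qquad\text{or}\qquad\delta(Z)\le\varepsilon .
$$

This gradient is taken in the outputs, not in the weights. For the square loss or the cross-entropy, the first alternative means that every sample is fitted.

The second alternative cannot be omitted. For $d=2$ and large $L$, the networks in Theorem 1 are orientation-preserving homeomorphisms that map rays to rays. Indeed, each layer in (4) below is the identity plus a homogeneous contraction. Such a network cannot reverse the cyclic order of three samples.

Alignment can, however, be excluded through the objective. Let $\pi$ select the last two coordinates, and put

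$$
\Omega(Z)=\sum_{a<b}\log\frac{1+|z_a|^2+|z_b|^2}{|\det(\pi z_a,\pi z_b)|}.
$$

**Corollary 4.**

*(i) Let $\mathcal L\ge0$ be any $C^2$ function of the first $d-2$ rows of $Z$, and suppose $\Omega(X)<\infty$. For all $\beta,\varepsilon>0$, with high probability SGD on $\mathcal L+\beta\Omega$ reaches $\|\nabla\mathcal L\|_F\le\varepsilon+\beta n^{3/2}$ within $O(1/\eta)$ steps.*

*(ii) Let $F=\frac12\|Z-Y\|_F^2$, and suppose that no aligned batch lies within Frobenius distance $2\|X-Y\|_F$ of $Y$. With high probability, $F(Z_t)\le4F_0e^{-c\eta t}$ for all $t\ge0$.*

Part (i) covers multiclass cross-entropy with arbitrary labels. For a non-aligned input, $\Omega(X)<\infty$ holds after a generic rotation. Part (ii) covers arbitrary vector labels $y_a$ if the network also reconstructs its input: take inputs $(0,b\xi_a,b)$ and targets $(y_a,b\xi_a,b)$ with $b$ large.

### 4.3 Networks with untied weights

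For gradient flow, the pairing of neurons is needed only at initialization. Consider the ordinary ReLU network

$$
h_0=\phi(x),\qquad h_{\ell+1}=\max(\widetilde W_\ell h_\ell,0),\qquad z=Jh_L,\qquad \widetilde W_\ell^0=J^\top W_\ell^0, \tag{3}
$$

where all entries of $\widetilde W_\ell\in\mathbb R^{2d\times2d}$ are trained. A *gradient flow* is an absolutely continuous solution of $\frac{d}{dt}\widetilde W=-g/L$. Here $g$ is any convex combination of backpropagated gradients, with ReLU derivatives at zero chosen in $[0,1]$ (Bolte and Pauwels, 2021).

**Theorem 5.** *Let Assumption $\mathcal A$ hold, and suppose that (a) holds on $\mathcal S$ for some $\alpha>0$, as it does in Corollary 2(i) and (ii). There are $c,L_0>0$ such that, for $L\ge L_0$ and with probability at least $1-e^{-cL}$, every gradient flow of (3) extends to all times and satisfies $F(Z_t)\le F_0e^{-ct}$.*

| Network | Width | Condition | Reference |
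|---|---|---|---|
| Linear | independent of $L$ | linear targets | Hu et al. (2020) |
| ReLU | polynomial in $n$ and $L$ | lazy regime | Allen-Zhu et al. (2019) |
| ReLU | independent of $n$ and $L$ | lazy regime, gradient flow | Lee et al. (2022) |
| Residual | grows with $n$ | small initial loss | Marion et al. (2024) |
| Concatenated ReLU | independent of $n$ and $L$ | scalar labels | Corollary 2 |
| ReLU | independent of $n$ and $L$ | scalar labels, gradient flow | Theorem 5 |

*Table 1. Convergence guarantees for very deep networks.*

## 5. The necessity of orthogonality

The lower bounds of Shamir (2019) and Hu et al. (2020) for randomly initialized deep linear networks rest on vanishing activations. To isolate the effect of alignment, we remove that cause.

Let $G_0,G_1,\dots$ be i.i.d. invertible $d\times d$ matrices with $\log\|G_0\|$ and $\log\|G_0^{-1}\|$ integrable. Suppose that their law is invariant under right multiplication by orthogonal matrices. Gaussian matrices are the main example. Initialize (1) by

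$$
W_\ell^0=c_\ell^{-1}G_\ell J,\qquad c_\ell=\|G_\ell H_\ell\|_F/\|H_\ell\|_F ,
$$

so that $\|H_\ell\|_F=\|X\|_F$ at every layer. Define
$$\rho(z,z')=\big|\,|z'|z-|z|z'\,\big| ,$$
which vanishes exactly when $z$ and $z'$ lie on a common ray.

**Theorem 6.** *Let $X\neq 0$, and suppose that $G_0$ is not almost surely a multiple of an orthogonal matrix. There is $c>0$ such that the following holds almost surely for all large $L$. In every network with*

$$
\sum_\ell\|W_\ell-W_\ell^0\|_F^2\le cL,
$$

*among any three outputs there are two with $\rho(z_a,z_b)\le e^{-cL}$.*

Thus any training method must travel a distance of order $L^{1/2}$ before it separates three samples. In Theorem 1, a distance of order $L^{-1/2}$ suffices for all of training.

**Corollary 7.** *In the setting of Theorem 6, let $F=\frac12\|Z-Y\|_F^2$, where three columns of $Y$ are nonzero and lie on different rays. There are $c,\varepsilon_0>0$ such that, almost surely for large $L$, every sequence of weights satisfying*

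$$
F(Z_{t+1})\le F(Z_t)-\frac1{2h}\sum_\ell\|W_\ell^{t+1}-W_\ell^t\|_F^2
$$

*needs at least $cL/h$ steps to reach $F\le\varepsilon_0$.*

The hypothesis is the usual descent condition for step size $h$. By (10) below, gradient descent from (2) satisfies it with $h=\eta/L$. For the task of Corollary 4(ii) with $n\ge3$, the comparison is therefore between $O(1)$ steps and $\Omega(L^2)$ steps.

## 6. Discussion

In the networks studied here, orthogonal initialization removes the slowdown with depth, and controlling only the size of the activations does not. This supports the explanation that Daneshmand et al. (2021) gave for their experiments, although we do not analyze their SVD rule itself.

The main limitation is quantitative. Our bound on $R$ is exponential in $\sqrt{F_0}$ divided by a measure of the separation of the data. The step size and the minimal depth lose at least one further exponential. We do not know whether polynomial bounds hold outside the lazy regime.

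Two other questions remain open. Does discrete SGD on the untied network (3) converge in a depth-independent number of steps? Does multiclass training avoid alignment for generic data without a penalty?

# Appendix

## A. Preliminaries

### A.1 The network in rotating coordinates

The map $\phi$ is 1-Lipschitz and preserves norms. It satisfies $\phi(z)=D(z)z$, where $D(z)\in\mathbb R^{2d\times d}$ is its right derivative and $\|D(z)\|=1$. Put

$$
\Theta_\ell=L\,Q_{\ell+1}^\top(W_\ell-W_\ell^0),\qquad \phi_\ell(u)=\phi(Q_\ell u).
$$

The columns $u_{a,\ell}$ of $Q_\ell^\top H_\ell$ obey

$$
u_{a,\ell+1}=u_{a,\ell}+\tfrac1L\Theta_\ell\phi_\ell(u_{a,\ell})=M_{a,\ell}\,u_{a,\ell},
\qquad
M_{a,\ell}=I+\tfrac1L\Theta_\ell D(Q_\ell u_{a,\ell})Q_\ell, \tag{4}
$$

with $u_{a,0}=x_a$ and $u_{a,L}=z_a$. We give the parameters the Hilbert norm
$$\|\Theta\|_L^2=\frac1L\sum_\ell\|\Theta_\ell\|_F^2 ,$$
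so that $\|\Theta\|_L$ is the distance $R$ of Section 3.1. By Cauchy–Schwarz, every set $I$ of layers satisfies

$$
\frac1L\sum_{\ell\in I}\|\Theta_\ell\|\le\sqrt{|I|/L}\;\|\Theta\|_L . \tag{5}
$$

Let $P_{a,\ell}=M_{a,L-1}\cdots M_{a,\ell}$, with $P_{a,L}=I$. Define the Jacobian $\mathcal J(\Theta)$ by

$$
(\mathcal J(\Theta)U)_a=\frac1L\sum_\ell P_{a,\ell+1}U_\ell\,\phi_\ell(u_{a,\ell}).
$$

If $\|\Theta\|_L\le R$, then (5) gives $|u_{a,\ell}|\le e^R|x_a|$, $\|P_{a,\ell}\|\le e^R$ and $\|\mathcal J\|\le e^{2R}\|X\|_F$.

An absolutely continuous real function has derivative zero almost everywhere on its zero set. The chain rule therefore holds almost everywhere along any absolutely continuous curve of weights, whatever derivative is assigned at the kinks. In particular,

$$
Z(\Theta+U)-Z(\Theta)=\int_0^1\mathcal J(\Theta+sU)\,U\,ds. \tag{6}
$$

The backpropagated vectors are $p_{a,\ell}=P_{a,\ell}^\top\nabla_aF$. The full gradient $g=\mathcal J^*\nabla F$ has components
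$$g_\ell=\sum_ap_{a,\ell+1}\phi_\ell(u_{a,\ell})^\top .$$
A step of SGD is $\Theta\mapsto\Theta-\eta\hat g$, where $\mathbb E\hat g=g$ and $\|\hat g\|_L\le n\|\mathcal J\|\,\|\nabla F\|_F$. Finally, (4) gives Euler's identity

$$
\langle p_{a,\ell},u_{a,\ell}\rangle=\langle\nabla_aF,z_a\rangle\qquad\text{for every }\ell. \tag{7}
$$

### A.2 The kernel of a non-aligned batch

Write $\hat u=u/|u|$. For a batch $H$ with nonzero columns $u_a$, let $\lambda(H)\le1$ be the smallest eigenvalue of the matrix
$$\big(\mathbb E\langle\phi(Q\hat u_a),\phi(Q\hat u_b)\rangle\big)_{a,b},$$
where $Q$ is Haar distributed. It is continuous and invariant under rotations of the batch.

If $H$ is not aligned, then $\lambda(H)>0$, by an argument as in Du et al. (2019). A null vector $v$ would give $\sum_av_a\max(\langle q,\hat u_a\rangle,0)=0$ for all $q\in\mathbb R^d$. Some point of the hyperplane $u_a^\perp$ lies on none of the other hyperplanes $u_b^\perp$. Only the $a$-th term has a kink there, so $v_a=0$.

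By compactness of the set of directions,

$$
\lambda_\alpha:=\inf\{\lambda(H):\delta(H)\ge\alpha\}>0 .
$$

### A.3 Equidistribution of the rotations

Define

$$
\theta_L=\frac1L+\sup_{I,\psi}\Big|\frac1L\sum_{\ell\in I}\big(\psi(Q_\ell)-\mathbb E\psi(Q)\big)\Big| .
$$

Here $I$ ranges over intervals in $\{0,\dots,L-1\}$. The function $\psi$ ranges over functions on $O(d)$ that are bounded by 1 and 1-Lipschitz in operator norm.

For each $\theta>0$ there is $c>0$ with

$$
\mathbb P(\theta_L>\theta)\le e^{-cL}\qquad\text{for all large }L. \tag{8}
$$

Indeed, by Arzelà–Ascoli the test functions have a finite $\theta/8$-net in the uniform norm. Apply Hoeffding's inequality to each element of the net and each of the at most $L^2$ intervals. The deterministic matrix $Q_0$ contributes at most $2/L$.

## B. Proof of Theorem 1

Decreasing $\alpha$ can only increase $\tau$, so we may assume $\alpha\le\min(1,\delta(X))$. Put $f_t=F(Z_t)$ and

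$$
\kappa=\frac{\lambda_\alpha\,\alpha^{3/2}}{100\sqrt n},\qquad
\Psi_t=\sqrt{f_t}+\frac\kappa{24}\log\big(1+\|\Theta^t\|_L^2\big),\qquad
1+R_*^2=e^{48\sqrt{F_0}/\kappa}.
$$

If $\Psi_t\le2\sqrt{F_0}$, then $\|\Theta^t\|_L\le R_*$, and $Z_t$ lies in the compact set

$$
\mathcal C=\{Z\in\mathcal S:\|Z\|_F\le e^{R_*}\|X\|_F\}.
$$

The Hessian of $F$ is bounded on a compact neighborhood of $\mathcal C$ in $\mathcal U$. For a fixed small $h>0$ and all $Z\in\mathcal C$, it follows that
$$0\le F(Z-h\nabla F)\le F(Z)-\tfrac h2\|\nabla F\|_F^2 .$$
Hence $\|\nabla F\|_F^2\le CF$ on $\mathcal C$.

The proof rests on the following description of a single step. We write $\mathbb E_t$ for the expectation over the mini-batch of step $t$.

**Theorem 8.** *There are $c,C,\eta_0,\theta>0$, independent of $L$, with the following property. Suppose that $\theta_L\le\theta$, $\eta\le\eta_0$, $\Psi_t\le2\sqrt{F_0}$, $f_t>0$, and $Z_t$ is $\alpha$-regular. Then $Z_{t+1}\in\mathcal U$, $f_{t+1}>0$, and*

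$$
\begin{aligned}
\mathbb E_t[\Psi_{t+1}-\Psi_t]&\le-c\eta\sqrt{f_t}, & |\Psi_{t+1}-\Psi_t|&\le C\eta\sqrt{f_t},\\
\mathbb E_t\log(f_{t+1}/f_t)&\le-2c\eta, & |\log(f_{t+1}/f_t)|&\le C\eta .
\end{aligned}
$$

Fix an initialization with $\theta_L\le\theta$. By (8), this has probability at least $1-e^{-cL}$. Let $\sigma$ be the minimum of $\tau$ and the first step with $\Psi_t>2\sqrt{F_0}$.

Let $Y_t$ be either $\Psi_t$ or $\log f_t+c\eta t$, stopped at $\sigma$. By Theorem 8, its increments satisfy

$$
\mathbb E_t\Delta Y\le-c_1\eta a_t,\qquad|\Delta Y|\le C_1\eta a_t ,
$$

for some $a_t\in[0,1]$ known at step $t$. Put $c_2=\min(1/C_1,\,c_1/C_1^2)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(c_2Y_t/\eta)$ is a supermartingale. The maximal inequality gives

$$
\mathbb P\big(\sup_tY_t\ge Y_0+r\big)\le e^{-c_2r/\eta}.
$$

Take $r=\sqrt{F_0}$ for the first process and $r=\log4$ for the second. Outside the two exceptional events, $\Psi_t\le2\sqrt{F_0}$ for all $t\le\sigma$, so $\sigma=\tau$. For $t\le\tau$ we then have $Z_t\in\mathcal C$, $\|\Theta^t\|_L\le R_*$ and $f_t\le4F_0e^{-c\eta t}$. These give the three claims.

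For gradient descent both processes are deterministic and nonincreasing, so there is no exceptional event. ∎

## C. Proof of Theorem 8

### C.1 A lower bound on the gradient

The first lemma makes the observation of Section 3.1 precise. Its bound decays only as the first power of the distance travelled.

**Lemma 9.** *Let $j\in\{0,L\}$ and $R=\|\Theta\|_L$. Suppose that $\lambda(H_j)\ge\lambda>0$ and $\theta_L\le\lambda^2/\big(7200\,n^2(1+R^2)\big)$. Then*

$$
\|g\|_L\ge\frac{\lambda}{100\sqrt{n(1+R^2)}}\Big(\sum_a|p_{a,j}|^2\,|u_{a,j}|^2\Big)^{1/2}.
$$

Apply it with $\lambda=\lambda_\alpha$.

- Under condition (a), take $j=0$. By (7), the sum is at least $\alpha F\ge\alpha^3F$.
- Under condition (b), take $j=L$. The sum is at least $\alpha^2\|\nabla F\|_F^2\ge\alpha^3F$.

So if $\theta$ is small enough in terms of $R_*$, the hypotheses of Theorem 8 imply

$$
\|g\|_L\ge\frac{\kappa\sqrt{f_t}}{\sqrt{1+R^2}},\qquad R=\|\Theta^t\|_L\le R_*. \tag{9}
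$$

The constant $\kappa$ does not depend on $R_*$, so the definitions are not circular.

### C.2 Smoothness

The Jacobian is discontinuous, but its jumps are small in a deep network.

**Lemma 10.** *For all $R,\varepsilon>0$ there is $\theta>0$, independent of $L$, with the following property. If $\theta_L\le\theta$, then $\|\mathcal J(\Theta)-\mathcal J(\Theta')\|\le\varepsilon$ whenever $\|\Theta\|_L,\|\Theta'\|_L\le R$ and $\|\Theta-\Theta'\|_L\le\theta$.*

### C.3 Contraction

Apply Lemma 10 with radius $R_*+1$ and an $\varepsilon\le1$ to be chosen. The constants $C$ below may depend on $R_*$, but not on $\varepsilon$, $\eta$ or $L$.

We have $\|\hat g\|_L\le C\sqrt{f_t}$. For small $\eta$, equation (6) gives

$$
Z_{t+1}-Z_t=-\eta\,\mathcal J(\Theta^t)\hat g+E,\qquad\|E\|_F\le\varepsilon\eta\|\hat g\|_L .
$$

The segment from $Z_t$ to $Z_{t+1}$ then stays in the compact neighborhood of $\mathcal C$. Taylor's formula yields

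$$
\big|f_{t+1}-f_t+\eta\langle g,\hat g\rangle_L\big|\le C(\varepsilon+\eta)\,\eta f_t .
$$

By (9), $\|g\|_L^2\ge\kappa^2f_t/(1+R_*^2)$. Choosing $\varepsilon$ and then $\eta_0$ small gives

$$
\mathbb E_tf_{t+1}\le f_t-\frac\eta2\|g\|_L^2,\qquad|f_{t+1}-f_t|\le C\eta f_t\le \frac{f_t}2. \tag{10}
$$

With Jensen's inequality, this proves both claims about $\log f_t$. It also bounds $|\Psi_{t+1}-\Psi_t|$, because $\log(1+\|\Theta\|_L^2)$ is 1-Lipschitz.

For the drift of $\Psi$, put $\nu=\|g\|_L/\sqrt{1+R^2}$. Concavity of the square root, (10) and (9) give

$$
\mathbb E_t\sqrt{f_{t+1}}-\sqrt{f_t}\le-\frac{\eta\|g\|_L^2}{4\sqrt{f_t}}\le-\frac{\kappa\eta\nu}4 .
$$

Concavity of the logarithm gives

$$
\mathbb E_t\log\frac{1+\|\Theta^{t+1}\|_L^2}{1+R^2}\le\frac{2\eta R\|g\|_L+C\eta^2f_t}{1+R^2}\le3\eta\nu .
$$

The last step holds for small $\eta_0$, since $f_t/(1+R^2)\le2\sqrt{F_0}\,\nu/\kappa$ by (9). Therefore

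$$
\mathbb E_t[\Psi_{t+1}-\Psi_t]\le-\frac{\kappa\eta\nu}8\le-\frac{\kappa^2\eta\sqrt{f_t}}{8(1+R_*^2)} .
$$

It remains to prove the two lemmas.

### C.4 Proof of Lemma 9

Put $r=\frac1{30}\sqrt{\lambda/n}$ and $s_0=r^2/(1+R^2)$. The hypothesis reads $\theta_L\le s_0\lambda/(8n)$, and it implies $s_0L\ge1$.

Let $I$ consist of the first $\lfloor s_0L\rfloor$ layers if $j=0$, and of the last $\lfloor s_0L\rfloor$ layers if $j=L$. Then $s:=|I|/L\in[s_0/2,s_0]$. By (5), $\frac1L\sum_{\ell\in I}\|\Theta_\ell\|\le r$.

The total variation of $u_{a,\ell}$ across these layers is thus at most $r$ times its largest norm there. Since $r\le\frac12$, throughout this stretch

$$
|u_{a,\ell}|\le2|u_{a,j}|,\qquad|u_{a,\ell}-u_{a,j}|\le2r|u_{a,j}| .
$$

The same bounds hold for $p_{a,\ell}$.

Let $w_a=|p_{a,j}||u_{a,j}|$ and $\bar g_\ell=\sum_ap_{a,j}\phi_\ell(u_{a,j})^\top$. For $\ell\in I$,

$$
\|g_\ell-\bar g_\ell\|_F\le6r\sum_aw_a\le\tfrac15\sqrt\lambda\,|w| .
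$$

Next, with $v_a=|u_{a,j}|\,p_{a,j}$,

$$
\frac1L\sum_{\ell\in I}\|\bar g_\ell\|_F^2=\sum_{a,b}\langle v_a,v_b\rangle K_{ab},\qquad
K_{ab}=\frac1L\sum_{\ell\in I}\langle\phi_\ell(\hat u_{a,j}),\phi_\ell(\hat u_{b,j})\rangle .
$$

Each summand of $K_{ab}$ is bounded by 1 and is 2-Lipschitz as a function of the rotation. The supremum in $\theta_L$ covers all such functions, after division by 2. So it does not matter that $u_{a,j}$ depends on the rotations, and

$$
\lambda_{\min}(K)\ge s\lambda-2n\theta_L\ge s\lambda/2 .
$$

The triangle inequality now gives

$$
\|g\|_L\ge\Big(\frac1{\sqrt2}-\frac15\Big)\sqrt{s\lambda}\,|w|
\ge\frac12\sqrt{\frac{s_0\lambda}2}\,|w|
\ge\frac{\lambda|w|}{100\sqrt{n(1+R^2)}} .\qquad∎
$$

### C.5 Proof of Lemma 10

Fix a sample and drop its index. Primes refer to $\Theta'$, and $C$ depends only on $R$ and $X$.

Since $1/L\le\theta$, we may assume $\|\Theta_\ell\|/L\le R/\sqrt L\le\frac12$. Equations (4) and (5), with the discrete Grönwall inequality, give

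$$
|u_\ell|\ge e^{-2R}|x|,\qquad|u_\ell-u_\ell'|\le C\theta,\qquad|u_\ell-u_k|\le C\sqrt{|\ell-k|/L}.
$$

Let $\mathcal B$ be the set of layers with $D(Q_\ell u_\ell)\ne D(Q_\ell u'_\ell)$. Telescoping the products and using (5) again,

$$
\|P_\ell-P_\ell'\|\le C\sum_k\|M_k-M_k'\|\le C\big(\theta+\sqrt{|\mathcal B|/L}\big).
$$

It suffices to make $|\mathcal B|/L$ small.

Fix $\gamma\in(0,\frac12)$. Split the layers into $N$ intervals of diameter at most $L/N$. In one such interval, let $u$ be the representation at its first layer. If $\ell\in\mathcal B$ lies in this interval, some coordinate of $Q_\ell u_\ell$ has size at most $C\theta$. Hence

$$
\min_i|(Q_\ell\hat u)_i|\le C(\theta+N^{-1/2})\le\gamma
$$

for large $N$ and small $\theta$.

The function
$$\psi(Q)=\max\big(2\gamma-\min_i|(Q\hat u)_i|,\,0\big)$$
is an admissible test function, and $\psi(Q_\ell)\ge\gamma$ on those layers. Its mean is at most $2\gamma\,q(\gamma)$, where $q(\gamma)=\mathbb P(\min_i|(Qe_1)_i|\le2\gamma)$ tends to zero with $\gamma$. Summing over the intervals,

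$$
|\mathcal B|/L\le2q(\gamma)+N\theta/\gamma .
$$

Choose $\gamma$, then $N$, then $\theta$. ∎

## D. Proofs of Corollaries 2, 3 and 4

We work on the event of Theorem 1. There $Z_\tau\in\mathcal S$ whenever $\tau<\infty$. So $\tau=\infty$ if every point of $\mathcal S$ is $\alpha$-regular. If $F_0=0$, the weights never move and there is nothing to prove.

**Corollary 2.** In (i), take $\mathcal U=\{o_a>0\text{ for all }a\}$. The set $\mathcal S$ is closed. Moreover $\langle\nabla_aF,z_a\rangle=\log(o_a/b)-y_a$, so (a) holds with $\alpha=2$.

In (ii), on $\mathcal S$ we have $|o_a-b-y_a|\le2|y|$, and hence $o_a\ge b/4$. Since $\langle\nabla_aF,z_a\rangle=(o_a-b-y_a)\,o_a$, condition (a) holds with $\alpha=b^2/8$.

In (iii), suppose $Z\in\mathcal S$ and $F(Z)>\varepsilon$. Some sample $a$ has loss in $(\varepsilon/n,\,3n]$. Its margin $y_a(o_a-b)$ lies in $[-3n,\log(n/\varepsilon)]$, so $o_a\ge1$. Also $|\partial F/\partial o_a|\ge1-e^{-\varepsilon/n}$. Thus (a) holds with $\alpha=(1-e^{-\varepsilon/n})^2/(3n)$, and the loss decays exponentially until it is at most $\varepsilon$. ∎

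**Corollary 3.** Take $\alpha=\min\{\varepsilon,\varepsilon^2/(4F_0)\}$. Choose $T=O(1/\eta)$ with $4CF_0e^{-c\eta T}\le\varepsilon^2$. If $\tau>T$, then $\|\nabla F(Z_T)\|_F\le\varepsilon$. Otherwise $Z_\tau\in\mathcal S$ violates (b), which gives one of the two alternatives. ∎

**Corollary 4.** In (i), take $\mathcal U=\{\Omega<\infty\}$. Every term of $\Omega$ is positive, so on $\mathcal S$ each is at most $A=4F_0/\beta$. That is,

$$
|z_a||z_b|\sin\angle(z_a,z_b)\ge|\det(\pi z_a,\pi z_b)|\ge e^{-A}\big(1+|z_a|^2+|z_b|^2\big).
$$

Hence $\mathcal S$ is closed and $\delta\ge2e^{-A}$ on it. Apply Corollary 3 with accuracy $\min(\varepsilon,e^{-A})$. Only its first alternative is possible. The gradient of $\Omega$ in the first $d-2$ rows has columns of norm at most $n$, which gives the claim.

In (ii), $\mathcal S$ is a compact ball on which $\delta>0$ and $\|\nabla F\|_F^2=2F$. So (b) holds on $\mathcal S$ for some $\alpha>0$. ∎

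## E. Proof of Theorem 5

Put $\Delta_\ell=\widetilde W_\ell-\widetilde W_\ell^0$ and $R^2=L\sum_\ell\|\Delta_\ell\|_F^2$. The two neurons of a pair can now be active or inactive together, which can change the backpropagated vector abruptly. We therefore work in short windows of layers where this cannot happen.

**Forward stability.** Let $v_\ell=Q_\ell^\top Jh_\ell$, so that $v_0=x$. Since $\max(J^\top z,0)=\phi(z)$,

$$
|h_{\ell+1}-\phi(Q_{\ell+1}v_\ell)|\le\|\Delta_\ell\||h_\ell|,\qquad|v_{\ell+1}-v_\ell|\le\sqrt2\,\|\Delta_\ell\||h_\ell| .
$$

By induction, if $\sum_{k<\ell}\|\Delta_k\|\le r\le\frac14$, then

$$
|h_\ell|\le2|x|,\qquad|h_\ell-\phi(Q_\ell x)|\le3r|x| . \tag{11}
$$

**One window.** Call a tuple $(Q_j,\dots,Q_{j+m})$ *generic* if both of the following hold:

- no coordinate of any $Q_\ell x_a$ vanishes;
- the $n$ vectors $(\phi(Q_\ell x_a))_{j\le\ell<j+m}$ are linearly independent.

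Generic tuples form an open set. Its Haar measure tends to one as $m\to\infty$, by $\lambda(X)>0$ and the law of large numbers. Fix $m$ and a compact set $\mathcal E$ of generic tuples with measure greater than $\frac12$.

Take a tuple in $\mathcal E$. Suppose that the weights of the window and the entering activations $h_{a,j}$ are close to their initial values. Then the active neurons of layers $j+1,\dots,j+m$ are those of the initialization, and no preactivation there vanishes.

Let $q_{a,\ell}$ be the backpropagated gradient with respect to the preactivation of layer $\ell$. It is supported on the $d$ active neurons. The weight gradients in the window are a linear function of $(q_{a,j+m})_a$.

This linear map is injective at initialization. Indeed, exactly one neuron of each pair is active there. So $p_a=Q_\ell^\top Jq_{a,\ell}$ does not depend on $\ell\in(j,j+m]$, and $|p_a|=|q_{a,j+m}|$. Moreover,

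$$
Q_{\ell+1}^\top J\,g_\ell=\sum_ap_a\,\phi(Q_\ell x_a)^\top .
$$

If this vanishes throughout the window, linear independence forces every $p_a=0$.

By continuity and compactness, there are $r\in(0,\frac14]$ and $c_1>0$, depending only on $X$ and $\mathcal E$, such that

$$
\sum_{j\le\ell<j+m}\|g_\ell\|_F^2\ge c_1\sum_a|q_{a,j+m}|^2 \tag{12}
$$

whenever the tuple lies in $\mathcal E$ and $\sum_{k<j+m}\|\Delta_k\|\le r$. Here (11) controls the entering activations.

Euler's identity $\langle q_{a,j+m},h_{a,j+m}\rangle=\langle\nabla_aF,z_a\rangle$ holds for every choice of derivatives in the later layers. It is linear in $q$, as is the map in (12). So both statements hold for convex combinations of backpropagated gradients. With (11) and condition (a), each such window contributes at least $c_2F$ to $\sum_\ell\|g_\ell\|_F^2$.

**Counting windows.** The windows starting at $j=1,\,m+2,\,2m+3,\dots$ are independent. Fix $s_*>0$. By Hoeffding's inequality, the following holds with probability at least $1-e^{-cL}$ for large $L$. For every $s\in[s_*,r^2]$, the first $sL$ layers contain at least $sL/(4m+4)$ windows with tuple in $\mathcal E$.

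Take $s=r^2/(1+R^2)$. By Cauchy–Schwarz, the first $sL$ layers have total perturbation at most $r$. Hence, whenever $s\ge s_*$ and $Z\in\mathcal S$,

$$
\omega^2:=\frac1L\sum_\ell\|g_\ell\|_F^2\ge\frac{\kappa^2F}{1+R^2},\qquad\kappa^2=\frac{c_2r^2}{4m+4}. \tag{13}
$$

The constant $\kappa$ does not depend on $s_*$. We may therefore set $1+R_*^2=e^{4\sqrt{F_0}/\kappa}$ and $s_*=r^2/(1+(R_*+1)^2)$.

**The flow.** By the chain rule of Appendix A.1, $\dot F=-\omega^2$ and $\dot R\le\omega$ almost everywhere. In particular the output stays in $\mathcal S$. While $F>0$ and $R\le R_*+1$, inequality (13) gives

$$
\frac d{dt}\Big(\sqrt F+\frac\kappa4\log(1+R^2)\Big)\le-\frac{\omega^2}{2\sqrt F}+\frac{\kappa\,\omega}{2\sqrt{1+R^2}}\le0 .
$$

If $F$ reaches zero, the flow stops. Thus $R\le R_*$ at all times, and $\dot F\le-\kappa^2F/(1+R_*^2)$.

Finally, an upper semicontinuous differential inclusion with nonempty compact convex values has local solutions, and these extend while they remain in a compact subset of the domain (Aubin and Cellina, 1984). This applies here because $R\le R_*$ and $\mathcal S$ is closed. ∎

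## F. Proofs of Theorem 6 and Corollary 7

### F.1 A potential for three samples

The perturbed layers are nonlinear, so the volume spanned by the samples is not controlled multiplicatively. We use instead

$$
\Pi(z_1,z_2,z_3)=\rho(z_1,z_2)\,\rho(z_1,z_3)\,\rho(z_2,z_3),
$$

which is homogeneous of degree six.

**Lemma 11.** *Let $T:\mathbb R^d\to\mathbb R^d$ be positively homogeneous.*

*(i) If $T$ is $K$-Lipschitz, it multiplies $\Pi$ by at most $8K^6$.*

*(ii) Let $M$ be a matrix with top singular values $\sigma_1\ge\sigma_2$. If $T-M$ is $\sigma_2$-Lipschitz, then $T$ multiplies $\Pi$ by at most $512\,\sigma_1^5\sigma_2$.*

*Proof.* By homogeneity it suffices to consider unit vectors, for which $\rho(z,z')=|z-z'|$. In general $\rho(w,w')\le2|w'||w-w'|$. So $T$ multiplies each factor by at most $2K^2$, which proves (i).

For (ii), expanding $Tz\wedge(Tz'-Tz)$ around $M$ gives

$$
|Tz\wedge Tz'|\le(\sigma_1\sigma_2+2\sigma_1\sigma_2+\sigma_2^2)\,|z-z'|\le4\sigma_1\sigma_2\,|z-z'| .
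$$

We may assume that the three images are nonzero. Two of them, say $w$ and $w'$, form an angle $\vartheta\le2\pi/3$. For this pair,
$$\rho(w,w')=\frac{|w\wedge w'|}{\cos(\vartheta/2)}\le2|w\wedge w'| .$$
So one factor of $\Pi$ is multiplied by at most $8\sigma_1\sigma_2$. Since $T$ is $2\sigma_1$-Lipschitz, the other two are multiplied by at most $8\sigma_1^2$ each. ∎

### F.2 Proof of Theorem 6

Put $\gamma_1=\mathbb E\log|G_0e_1|$ and $\gamma_2=\mathbb E\log|G_0e_1\wedge G_0e_2|$. Hadamard's inequality gives $\gamma_2\le2\gamma_1$. Equality would force $G_0e_1\perp G_0e_2$ almost surely. By invariance, $G_0$ would then be a multiple of an orthogonal matrix. Hence $\gamma_2<2\gamma_1$.

By invariance, the logarithmic growth of a fixed vector, or of a fixed wedge of two vectors, is a sum of i.i.d. terms (Newman, 1986). This has two consequences. First, almost surely

$$
\sum_{\ell<L}\log c_\ell=\log\frac{\|G_{L-1}\cdots G_0X\|_F}{\|X\|_F}=\gamma_1L+o(L).
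$$

Second, for a product of $m$ of the matrices, $\frac1m\mathbb E\log(\sigma_1^5\sigma_2)\to4\gamma_1+\gamma_2<6\gamma_1$.

Split the layers into blocks of length $m$, and put $\Delta_\ell=W_\ell-W_\ell^0$. For block $j$, let $M_j$ be the product of its matrices $G_\ell$. With sums and products taken over the block, define

$$
K_j=\prod_\ell\|G_\ell\|,\qquad b_j=\log\frac{K_j}{\sigma_2(M_j)}\ge0,\qquad s_j=\sum_\ell\|\Delta_\ell\| .
$$

The variables $b_j$ are integrable. We can therefore choose $m$, and then a level $A$, so that the i.i.d. variables

$$
\zeta_j=\log\big(512\,\sigma_1(M_j)^5\sigma_2(M_j)\big)+6b_j\mathbf 1\{b_j>A\}
$$

have mean at most $6m\gamma_1-1$.

By homogeneity we may pull the factors $c_\ell^{-1}$ out of the network. Block $j$ is then the composition $T_j$ of the maps $z\mapsto G_\ell z+c_\ell\Delta_\ell\phi(z)$. Since $c_\ell\le\|G_\ell\|$, induction shows that $T_j$ is $K_je^{s_j}$-Lipschitz and that $T_j-M_j$ is $K_j(e^{s_j}-1)$-Lipschitz.

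We claim that $T_j$ increases $\log\Pi$ by at most $\zeta_j+Cs_j$, with $C$ depending only on $A$.

- If $e^{s_j}-1\le e^{-b_j}$, this follows from Lemma 11(ii).
- Otherwise, Lemma 11(i) bounds the increase by $\log(512\,\sigma_1^5\sigma_2)+6b_j+6s_j$. Either $b_j>A$, and $6b_j$ is included in $\zeta_j$, or $s_j\ge\log(1+e^{-A})$, and $6b_j\le Cs_j$.

A final incomplete block is handled by Lemma 11(i). It adds $o(L)$ almost surely, plus six times its perturbation.

Now sum over the blocks and restore the factors $c_\ell^{-1}$. The strong law gives, simultaneously for all weights and all triples of samples,

$$
\log\Pi(\text{outputs})\le-\frac Lm+C\sum_\ell\|\Delta_\ell\|+o(L).
$$

If $\sum_\ell\|\Delta_\ell\|_F^2\le cL$, then $\sum_\ell\|\Delta_\ell\|\le\sqrt c\,L$. For small $c$ and large $L$, the right side is at most $-L/(2m)$. One of the three factors of $\Pi$ is then at most $e^{-L/(6m)}$. ∎

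### F.3 Proof of Corollary 7

By continuity, there is $\varepsilon_0>0$ such that $F\le\varepsilon_0$ keeps $\rho$ bounded away from zero on all pairs among the three samples. By Theorem 6, any such network lies at squared distance greater than $cL$ from the initialization.

Cauchy–Schwarz and the descent condition give

$$
\sum_\ell\|W_\ell^t-W_\ell^0\|_F^2\le t\sum_{k<t}\sum_\ell\|W_\ell^{k+1}-W_\ell^k\|_F^2\le2ht\,F(Z_0).
$$

The rescaling ensures $2F(Z_0)\le(\|X\|_F+\|Y\|_F)^2$. Hence $t\ge c'L/h$. ∎
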